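# Alibi-Aggregate: Removing the Quadratic Message Barrier in Differentially Private Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed learning rests on summing vectors held by different users. Users who exchange masks can compute a differentially private sum as accurately as a trusted curator. When a constant fraction of the $N$ users may collude, classical lower bounds say that this takes $\Omega(N^2)$ messages. Those bounds assume a communication pattern fixed in advance, and they leave the cost of general protocols open. We give a protocol, Alibi-Aggregate, that sums bits with pure $\varepsilon$-differential privacy, mean squared error $O(1/\varepsilon^2)$ and $O(N\log(2/\varepsilon))$ expected messages. We also prove a matching lower bound for all interactive protocols. For $d$-dimensional vectors and an honest majority, error $\eta N$ under $(\varepsilon,\delta)$-privacy costs
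$$\Theta\big(N\min\{N,\ \log(2/\delta),\ \log(2/\varepsilon)+d\log(1/\eta)\}\big)$$
messages, for all $\eta$ between the curator's level and a small constant. Under pure privacy with constant $\varepsilon$, the cost of the curator's accuracy peaks at $\Theta(N^{3/2})$, in dimension $d\approx\sqrt N$.

## I. Introduction

In federated learning, a model is trained on data that stays on the users' devices. The basic step is to sum one vector from each user, and differential privacy [2] limits what this step reveals about any one of them. A trusted curator can sum $N$ bits privately with mean squared error $O(1/\varepsilon^2)$. If the users speak only to an untrusted server, the error is $\Omega(N)$ [4], [5]. They can recover the curator's accuracy by speaking to each other [3].

The obstacle is the number of messages. Beimel, Nissim and Omri [4] and Chan, Shi and Song [5] showed that, against $T$ colluding users, error $o(N)$ requires $\Omega(NT)$ messages. This is quadratic when a constant fraction of the users may collude. Their proofs corrupt all contacts of a user who has few, so the contacts must be known before the protocol runs.

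So, Güler and Avestimehr [1] broke a similar quadratic barrier for secure aggregation. In their protocol, Turbo-Aggregate, each user hands additive shares of its model to a random group of $O(\log N)$ users, and only sums of shares travel further. With small probability the coalition captures a group, and it can tell when this has happened. Protocols of this kind therefore give approximate differential privacy, at a logarithmic cost per user. Can the barrier be broken for pure privacy, and how many messages does private aggregation really need?

We answer both questions by developing the random-group idea into a protocol called Alibi-Aggregate. It has four properties.

1. It sums bits with pure privacy and the curator's error, using $O(1)$ expected messages per user at constant $\varepsilon$.
2. Its privacy is information-theoretic and holds against any constant fraction of colluders below one.
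3. With an honest majority, a generalized version runs any private algorithm on $b$-bit records with $O(b+\log(2/\varepsilon))$ messages per user.
4. The resulting message counts are optimal up to constants in the regimes of Corollary 1.

The design has three parts. The first is a fixed sparse *backbone*. Whatever the coalition, the backbone reveals only the sum over a large set of honest users, which we call the core. The remaining users may be exposed.

The second part protects the exposed users. Each user shares its input with a small random group, as in [1], but keeps both the membership and the size of the group secret. A coalition that has captured the whole group cannot rule out one more member in the core. That possible member is the user's alibi. Groups of constant expected size therefore suffice, even though they are captured with constant probability.

The third part, needed only in the generalized version, uses Lagrange coding to compute nonlinear functions over the backbone.

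Our converse shows that a random coalition sees everything a user sends and receives with probability exponentially small only in the number of that user's contacts. Each contact therefore buys only a constant number of bits about the input.

## II. Related Work

The closest lower bounds are those of [4], [5]. Chor and Kushilevitz [6] proved a similar bound for perfectly secure addition. All three assume a fixed communication pattern. Under computational assumptions, $O(N)$ messages suffice for general secure computation [10]. Our adversary is computationally unbounded.

The secure aggregation protocol of [7] uses masks between all pairs of users. Random groups [1] and random graphs [8] reduce this to logarithmically many contacts, at the price of a failure probability. Sabater, Bellet and Ramon [9] reach the curator's accuracy under $(\varepsilon,\delta)$-privacy with $O(\log(N/\delta))$ messages per user, using pairwise Gaussian masks that cancel. To our knowledge, no subquadratic protocol with this accuracy was known for $\delta=0$ without a trusted intermediary.

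Uncertainty about traffic between honest parties has been used for anonymity [11], secure computation [12], private gossip [13] and privacy amplification in networks [14]. Other work counts messages sent to a trusted shuffler [15], bits sent to a secure aggregator [16], or communication and randomness rates of exact summation [17], [18].

We borrow several tools. The backbone follows almost-everywhere secure computation [19], [20]. Negative binomial noise shares are used in [21], and noise that cancels in the sum is used in [9], [22]. The quantizer follows [23], [24]. The generalized protocol uses the multiplication method of [25] and the encodings of [26]. The converse adapts complex analysis from lossy population recovery [27], the fingerprinting identity of [28], and the additivity of Fisher information in interactive protocols [29].

## III. System Model

### A. Basic Aggregation Model

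There are $N$ users and a server. User $i$ holds a vector $x_i$ in the Euclidean unit ball of $\mathbb R^d$. In the *binary case*, $x_i\in\{0,1\}$. The server outputs an estimate $\hat S$ of $S=\sum_ix_i$.

A protocol runs for an arbitrary fixed number of synchronous rounds. In each round, any party may send a finite string to any other over a private authenticated channel. What it sends, and to whom, may depend on its input, its private coins and the messages it received in earlier rounds. There is no trusted setup.

### B. Private Aggregation and Key Parameters

Fix a constant $\gamma\in(0,1)$, and let $\varepsilon\in(0,1]$ and $\delta\in[0,1)$. Asymptotic constants depend only on $\gamma$ unless stated otherwise. We read $\log(2/\delta)$ as $\infty$ when $\delta=0$.

1. *Privacy guarantee.* A coalition consists of the server and a set $C$ of at most $\gamma N$ users, chosen before the run. Its members follow the protocol. Its view contains their inputs and coins and all messages they send or receive, with rounds and endpoints. A protocol is $(\varepsilon,\delta)$-private if
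$$\mathbb P_x[\text{view}\in\mathcal E]\le e^\varepsilon\,\mathbb P_{x'}[\text{view}\in\mathcal E]+\delta$$
for all $C$, all events $\mathcal E$, and all inputs $x,x'$ that differ at one user outside $C$. We say that *traffic is visible* if the view also contains the round and endpoints of every other message.

2. *Accuracy guarantee.* The error is $\sup_x\mathbb E\|\hat S-S\|^2$. Error $\eta N$ for the sum corresponds to error $\eta/N$ for the mean.

3. *Message load.* The load is $m=\frac1N\sup_x\mathbb E[\text{number of messages}]$. We state lower bounds for $1+m$, so savings below one message per user are ignored.

### C. State of the Art for Private Aggregation

A curator using Laplace or Gaussian noise has error $O(E_{\rm cur})$, where
$$E_{\rm cur}=\min\{d^2,\ d\log(2/\delta)\}/\varepsilon^2 .$$
Without a curator, the known loads at this accuracy are $O(N)$ for $\delta=0$ and $O(\log(N/\delta))$ for $\delta>0$. The lower bounds of [4], [5] do not apply once users choose their contacts at random.

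## IV. The Alibi-Aggregate Protocol

### A. Aggregation over a sparse backbone

Fix a constant $h\in(0,1-\gamma)$. The two lemmas below are proved in Appendix A.

**Lemma 1.** *There is a graph $G$ on $[N]$ with $O(N)$ edges such that, for every $C$ with $|C|\le\gamma N$, the graph $G-C$ has a connected component $H$ with $|H|\ge hN$.*

We call $G$ the backbone and $H$ the core. The users do not know $H$.

A *backbone sum* of elements $w_1,\dots,w_N$ of a finite abelian group is computed as follows. On each edge, the smaller endpoint sends the larger one a uniform pad. User $i$ uploads $w_i$, plus the pads it received, minus the pads it sent. The server adds the uploads. This takes $O(N)$ messages.

**Lemma 2.** *The coalition's view of a backbone sum can be sampled exactly from $(w_i)_{i\notin H}$ and $\sum_iw_i$.*

### B. Quantizing the inputs

We use Kashin's representation [24]. There is an absolute constant $K\ge1$ with the following property. For every $d$ there is $U\in\mathbb R^{d\times2d}$, of operator norm at most 1, such that each $x$ in the unit ball equals $Uy$ for some $y$ with $\|y\|_\infty\le B:=K/\sqrt d$.

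Given a target $\eta>0$, set
$$(k,L)=\begin{cases}\big(2d,\ \lceil K\sqrt{8/\eta}\,\rceil\big)&\text{if }\eta\le40K^2,\\ \big(\lceil80K^2d/\eta\rceil,\ 1\big)&\text{otherwise.}\end{cases}$$
User $i$ writes $x_i=Uy_i$ and picks a uniform $k$-subset $J_i\subseteq[2d]$. For $j\in J_i$, it rounds $L(y_{ij}+B)/(2B)$ without bias to an adjacent integer $z_{ij}\in\{0,\dots,L\}$. The other coordinates of its *record* $z_i$ are zero. Given $J_i$, the record takes
$$k\lceil\log_2(L+1)\rceil=O\big(1+d\log(1+1/\eta)\big)\tag{1}$$
bits. From an estimate $\hat z$ of $\sum_iz_i$, the server outputs
$$\hat S=U\Big(\frac{4dB}{kL}\,\hat z-NB\,\mathbf 1\Big).\tag{2}$$
In the binary case there is one coordinate, and we take $k=L=1$, $z_i=x_i$ and $\hat S=\hat z$.

### C. Additive sharing with a secret group

Let
$$a=\frac{\varepsilon}{3kL},\qquad \kappa=\Big\lceil2k\ln\frac{10\sqrt k}{a}+2\ln\frac3\varepsilon\Big\rceil,\qquad p=\min\Big\{1,\frac{e\kappa}{hN}\Big\}.\tag{3}$$
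The discrete Laplace law on $\mathbb Z$ gives $r$ a probability proportional to $e^{-a|r|}$. Its variance is at most $2/a^2$.

User $i$ puts each other user into its group $\mathcal G_i$ independently with probability $p$. It sends each $j\in\mathcal G_i$ a mask $r_{i,j}$, whose coordinates are independent discrete Laplace variables on $J_i$ and zero elsewhere. No member is told anything about the other members.

The masks are deliberately small. If they were uniform modulo a large number, a coalition that removed the masks it knew and found a valid record could infer that it had probably removed all of them.

### D. Final aggregation and the overall protocol

Each user also draws a noise share $n_i$. Each coordinate is the difference of two independent negative binomial variables with generating function
$$t\mapsto\Big(\frac{1-e^{-a}}{1-e^{-a}t}\Big)^{1/(hN)}.$$
In each coordinate, the sum of any $hN$ or more shares is a discrete Laplace variable plus an independent term. The sum of all $N$ shares has variance at most $2/(ha^2)$.

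> **Algorithm 1: Alibi-Aggregate**
> 1. User $i$ computes $z_i$, draws $\mathcal G_i$, and sends $r_{i,j}$ modulo $Q=3NL+1$ to each $j\in\mathcal G_i$.
> 2. User $i$ forms $w_i=z_i+n_i-\sum_{j\in\mathcal G_i}r_{i,j}+\sum_{j:\,i\in\mathcal G_j}r_{j,i}$ modulo $Q$.
> 3. The users compute the backbone sum of the $w_i$.
> 4. The server takes as $\hat z$ the representative with entries in $[-NL,2NL]$, and outputs $\hat S$.

The pads can travel together with the masks, so the protocol has two rounds.

## V. Theoretical Guarantees of Alibi-Aggregate

**Theorem 1.** *For every $\gamma\in(0,1)$, Alibi-Aggregate is $(\varepsilon,0)$-private. Moreover:*

1. *In the binary case, its error is $O(1/\varepsilon^2)$, its load is $O(\log(2/\varepsilon))$, and each message has $O(\log N)$ bits.*
2. *For vectors, its error is at most $\eta N/2+O(d^2/\varepsilon^2)$ and its load is $O\big((1+d\log(1+1/\eta))\log(2d/\varepsilon)\big)$.*

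**Remark 1.** The gain over [4], [5] does not come from counting messages in expectation. In the binary case, a small modification keeps all these guarantees and sends $O(N\log(2N/\varepsilon))$ messages in every run.

*Proof.* See Appendix B. ∎

The next theorem applies to every protocol in the model, including those that signal through timing or silence. Let $\eta_0=10^{-4}$ and $\Lambda=\min\{N,\log(2/\delta)\}$.

**Theorem 2 (Converse).** *Let $\gamma\in(0,1)$. Every $(\varepsilon,\delta)$-private protocol with error at most $\eta N$ and load $m$ satisfies the following.*

1. *If $\eta\le\eta_0$, then $1+m=\Omega(\min\{\Lambda,\ d\log(1/\eta)\})$.*
2. *If $\eta\le\eta_0$, then $1+m=\Omega(\min\{\Lambda,\ \log(2/\varepsilon)\})$, even in the binary case.*
3. *For every $\eta>0$, $1+m=\Omega(\min\{\Lambda,d\}/(1+\eta))$.*
4. *If traffic is visible and $\eta\le\eta_0$, then $1+m=\Omega(\Lambda)$, even in the binary case.*

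*Proof.* See Appendix C. ∎

### A. Generalized Alibi-Aggregate

For vectors, Theorems 1 and 2 differ by a logarithmic factor, because integer masks must be much longer than the record they hide. With an honest majority, we can use masks of the same length as the record and decode over the backbone.

Let $\gamma<1/2$ and choose $h>1/2$. Let $\mathbb F$ be a finite field of characteristic 2 with distinct nonzero elements $\beta_1,\dots,\beta_N$. A value $y\in\mathbb F$ is *shared* if user $i$ holds $y_i$ and $y=\sum_iy_i$. Affine operations on shared values need no messages. To *open* a list of shared values, the users compute one backbone sum and the server sends everyone the result.

Shared values $y,y'$ are multiplied by Lagrange coding. Let $\tau=\lfloor(N-1)/2\rfloor$.

1. User $i$ picks uniform polynomials $f_i,g_i$ of degree at most $\tau$ with $f_i(0)=y_i$ and $g_i(0)=y_i'$. Put $f=\sum_if_i$ and $g=\sum_ig_i$. All values $f(\beta_j)$ and $g(\beta_j)$ are now shared.
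2. Each user $j$ adds fresh uniform keys to its own shares of $f(\beta_j)$ and $g(\beta_j)$. These $2N$ values are opened.
3. User $j$ removes its keys and takes $c_jf(\beta_j)g(\beta_j)$ as its new share. Here $c_1,\dots,c_N$ are the Lagrange coefficients for evaluation at 0.

Since $\deg(fg)\le N-1$, the new shares sum to $yy'$.

We use the following result of Ishai and Kushilevitz [26]. For every function $F$ between bit strings of fixed lengths, there is a map $\hat F(y,\rho)$ whose output bits are polynomials of degree at most 3 over $\mathbb F_2$. The value $\hat F(y,\rho)$ determines $F(y)$, and for uniform $\rho$ its law depends only on $F(y)$.

Let $\mathcal A$ be an algorithm on $N$ records of $b$ bits that uses finitely many fair coins. Let $F$ map the records and coins to its output. The generalized protocol has three steps.

1. User $i$ draws a secret group with $p=\min\{1,2\lambda/N\}$, for a parameter $\lambda$. It sends each member a uniform $b$-bit mask and keeps the XOR of $z_i$ with all these masks. Nonmembers hold zero, so the bits of $z_i$ are shared.
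2. Each coin of $\mathcal A$ and each bit of $\rho$ is shared by having every user pick a uniform bit.
3. The users evaluate $\hat F$ with two parallel layers of multiplications and open it. The server decodes the output.

**Theorem 3.** *Let $\gamma<1/2$, let $\mathcal A$ be $(\varepsilon,\delta)$-differentially private, and let $\varepsilon',\delta'\in(0,1]$. The output of Generalized Alibi-Aggregate has exactly the law of $\mathcal A(z_1,\dots,z_N)$. A suitable $\lambda$ gives any one of the following:*

1. *$(\varepsilon+\varepsilon',\delta)$-privacy with load $O(b+\log(2/\varepsilon'))$;*
2. *$(\varepsilon,\delta+\delta')$-privacy with load $O(\log(2/\delta'))$;*
3. *$(\varepsilon,\delta)$-privacy with load $O(N)$.*

*The last two also hold when traffic is visible.*

*Proof.* See Appendix D. ∎

### B. The Optimal Message Load

Let $m^*$ be the infimum of the loads of $(\varepsilon,\delta)$-private protocols with error at most $\eta N$.

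**Corollary 1.** *There is a constant $C_0$, depending only on $\gamma$, such that the following hold whenever $\eta N\ge C_0E_{\rm cur}$.*

1. *In the binary case, with $\gamma<1$, $\delta=0$ and $\eta\le\eta_0$, we have $1+m^*=\Theta(\log(2/\varepsilon))$.*
2. *For vectors, with $\gamma<1/2$ and $\eta\le\eta_0$,*
$$1+m^*=\Theta\big(\min\{N,\ \log(2/\delta),\ \log(2/\varepsilon)+d\log(1/\eta)\}\big).$$
*If traffic is visible, then $1+m^*=\Theta(\min\{N,\log(2/\delta)\})$.*
3. *For vectors, with $\gamma<1/2$, $\delta=0$, constant $\varepsilon$ and $d\le N$,*
$$1+m^*=\Theta\big(1+d\log(1+1/\eta)\big).$$

*Proof.* See Appendix E. ∎

At the curator's accuracy, item 3 gives $1+m^*=\Theta(1+d\log(1+N/d^2))$. This is largest at $d\approx\sqrt N$, where $\Theta(N^{3/2})$ messages are needed in total.

## VI. Conclusion

The quadratic cost of pure private aggregation comes from letting the coalition know who talks to whom. Secret groups of random size remove it, and Theorem 2 shows that it returns when traffic is visible. The pure guarantee therefore needs direct links between users. It does not survive relaying every message through the server.

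Several questions remain. For $\gamma\ge1/2$, our pure-privacy bounds for vectors differ by a factor $O(\log(2d/\varepsilon))$. For $\eta>\eta_0$, we have shown a match only under pure privacy with constant $\varepsilon$. The generalized protocol minimizes the number of messages, but their length grows with $N$ and with the size of $\hat F$, which can be exponential. We have not treated dropouts or adaptive corruption.

## Appendix

### A. Proofs of Lemmas 1 and 2

*(Lemma 1)* Let $\alpha=(1-\gamma-h)/3$. Draw $\lceil2N/\alpha^2\rceil$ independent uniform pairs of users as edges, and discard loops. Two fixed disjoint sets of size at least $\alpha N$ have no edge between them with probability at most $e^{-2N}$. There are at most $3^N$ such pairs of sets, so some graph $G$ joins all of them.

Suppose every component of $G-C$ had fewer than $\alpha N$ vertices. Then some union of components would have size in $[\alpha N,2\alpha N)$. The remainder would have at least $(1-\gamma-2\alpha)N\ge\alpha N$ vertices and no edge to that union, which is impossible.

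Hence some component $H$ has at least $\alpha N$ vertices. The other components together then have fewer than $\alpha N$, so $|H|\ge(1-\gamma-\alpha)N\ge hN$. ∎

*(Lemma 2)* Sample the pads on all edges that do not lie inside $H$. These include every pad the coalition sees. Together with $(w_i)_{i\notin H}$, they determine the uploads outside $H$.

Since $H$ is connected, the map from the remaining pads to their net contributions at the users of $H$ is a homomorphism onto the vectors with sum zero. The uploads of $H$ are therefore uniform subject to their sum. That sum is $\sum_iw_i$ minus the other uploads. ∎

### B. Proof of Theorem 1

*(Privacy guarantee)* Fix $C$, its core $H$, a user $v\notin C$ and the other users' inputs. Reveal the following to the coalition:

- the set $J_v$;
- the sets $J_i$, records, groups and masks of all users $i\ne v$;
- the noise shares of the users outside $H$;
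- the set $\mathcal G_v\setminus H$ and the masks that $v$ sends to it.

The law of this information does not depend on $x_v$, and it includes every mask the coalition sees. Condition on it. It suffices to compare two fixed values of $z_v$. Their difference $u$ is supported on $J_v$ and has $\|u\|_1\le kL$.

Let $R=\sum_{j\in\mathcal G_v\cap H}r_{v,j}$ and $n_H=\sum_{i\in H}n_i$. These are independent of each other and of the revealed information. By Lemma 2, the rest of the view can be sampled from $z_v+n_H$ if $v\in H$, and from
$$(z_v-R,\ z_v+n_H)\tag{4}$$
if $v\notin H$. Since $n_H$ contains a discrete Laplace vector, $z_v+n_H$ is $(\varepsilon/3)$-private. It remains to show that $z_v-R$ is $(2\varepsilon/3)$-private when $v\notin H$.

Let $\nu$ be the law of one mask, and let $q_\ell=\mathbb P[|\mathcal G_v\cap H|=\ell]$. The law of $R$ is
$$\mu=q_0\mathbf 1_{\{0\}}+\mu',\qquad \mu'=\sum_{\ell\ge1}q_\ell\,\nu^{*\ell}.$$
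Each term of $\mu'$ contains a factor $\nu$, so $\mu'(y)\le e^{\varepsilon/3}\mu'(y+u)$ for all $y$. We claim that
$$q_0\le\tfrac\varepsilon3\,q_\kappa\,\nu^{*\kappa}(0).\tag{5}$$
If $p=1$, then $q_0=0$. Otherwise $p|H|\ge e\kappa$, and
$$\frac{q_\kappa}{q_0}\ge\binom{|H|}\kappa p^\kappa\ge\Big(\frac{p|H|}\kappa\Big)^\kappa\ge e^\kappa .$$

By Chebyshev's inequality, a sum of $\kappa$ discrete Laplace variables lies within $2\sqrt\kappa/a$ of zero with probability at least $1/2$. This range contains at most $5\sqrt\kappa/a$ integers. The sum has a nonnegative characteristic function, so its most likely value is 0. Hence $\nu^{*\kappa}(0)\ge(a/(10\sqrt\kappa))^k$.

From $\ln(\kappa/k)\le\kappa/k$ and (3),
$$k\ln\frac{10\sqrt\kappa}a\le k\ln\frac{10\sqrt k}a+\frac\kappa2\le\kappa-\ln\frac3\varepsilon .$$
This proves (5). Therefore, for all $y$,
$$\mu(y)\le(1+\varepsilon/3)\,\mu'(y)\le e^{2\varepsilon/3}\mu(y+u).$$

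*(Accuracy guarantee)* All masks and pads cancel. In each coordinate, let $n$ be the total noise. If $|n|\le NL$, the error of $\hat z$ is $n$. Otherwise its magnitude is at most $2NL<2|n|$. Each coordinate thus has mean squared error at most $8/(ha^2)$, which settles the binary case.

For vectors, $\frac{4dB}{kL}z_{ij}$ has mean $y_{ij}+B$ and variance at most
$$4B^2\Big(\frac{2d}k-1\Big)+\frac{2dB^2}{kL^2}.$$
For both choices of $(k,L)$, the sum of these variances over the $2d$ coordinates is at most $\eta/4$. The users quantize independently, so (2) gives
$$\mathbb E\|\hat S-S\|^2\le\frac{\eta N}2+\frac{32K^2d}{k^2L^2}\,\mathbb E\Big\|\hat z-\sum_iz_i\Big\|^2.\tag{6}$$
The last expectation is at most $16d/(ha^2)$, so the second term is $O(d^2/\varepsilon^2)$.

*(Message load)* The load is at most $pN+O(1)=O(\kappa)=O(k\log(2kL/\varepsilon))$. Both claimed bounds follow, the second by (1). ∎

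*(Remark 1)* Let $W\sim\mathrm{Bin}(N-1,p)$. By a Chernoff bound, there is an integer $D=O(\log(2N/\varepsilon))$ with $\mathbb P[W>D-\kappa]\le\varepsilon/(12N^2)$. If $D\ge N-1$, no change is needed.

Otherwise, each user becomes a *decoy* with probability $1/N$. A decoy replaces its bit by a uniform bit, picks a uniform size in $\{0,\dots,D\}$, and picks a uniform group of that size. Every other user draws its group conditioned on having size at most $D$. The number of decoys has second moment at most 2, so the error and the load keep their orders.

For $v\in H$, the privacy proof applies whether or not $v$ is a decoy. For $v\notin H$, fix $\mathcal G_v\setminus H=\mathcal S$. The joint probability of $\mathcal S$ and a value of (4) is a sum of three terms:

- ordinary runs with no group member in $H$;
- the other ordinary runs;
- decoy runs.

Changing the bit of $v$ changes the second term by a factor of at most $e^{2\varepsilon/3}$ and leaves the third unchanged. It therefore suffices to bound the first by $\varepsilon/3$ times the sum of the other two.

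If $|\mathcal S|\le D-\kappa$, this follows from (5), since the conditioning preserves $q_0/q_\kappa$. Otherwise, compare with the decoy runs that choose the group $\mathcal S$ and the true bit. The ratio is at most
$$\frac{\mathbb P[W>D-\kappa]}{\mathbb P[W\le D]}\cdot2N(D+1)\le\frac\varepsilon3 .\qquad∎$$

### C. Proof of Theorem 2

*(Transcripts)* Let $\Pi$ list all messages, with rounds and endpoints. The *log* $\Pi_v$ lists those sent or received by $v$. Its degree is the number of other users that appear in it. We draw independent inputs $X_v$ from finite sets. Each message involves at most two users, so
$$\frac1N\sum_v\mathbb E\deg\Pi_v\le2m,\qquad\frac1N\sum_v\mathbb P[\deg\Pi_v\le8m]\ge\frac34.\tag{7}$$

Order the parties within each round, and call one party's action in one round a *turn*. Given the inputs, the probability of a partial transcript is a product with one factor per party. The factor of $v$ is the probability, over its coins, that it sends exactly the listed messages in its turns so far when it receives the listed messages. At a given turn, this factor depends only on $x_v$ and the log of $v$. It changes only in the turns of $v$.

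Three facts follow. The inputs are independent given any partial transcript. The posterior of $X_v$ is determined by its log and changes only in its turns. Given $\Pi$, the server's coins are independent of the inputs.

We may therefore replace $\hat S$ by $\mathbb E[\hat S\mid\Pi]$ without increasing the error, and
$$\eta N\ge\sum_v\mathbb E\big\|X_v-\mathbb E[X_v\mid\Pi_v]\big\|^2.\tag{8}$$

*(A random coalition)* Let $s=\gamma/2$ and $\bar\delta=\delta+e^{-\gamma N/6}$. Note that $\Lambda=O(\max\{1,\ln(1/\bar\delta)\})$.

Fix $v$ and $u\in(0,s]$. Put each other user into $C$ independently with probability $u$. Then $|C|>\gamma N$ with probability at most $e^{-\gamma N/6}$.

Let $P_x$ be the law of $\Pi_v$ given $X_v=x$. Let $P^u_x$ be the corresponding law of the *thinned log*, which keeps only the messages exchanged with $C$ or the server. The thinned log is part of the coalition's view. Hence, for all $x,x',\mathcal E$,
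$$P_x^u(\mathcal E)\le e^\varepsilon P^u_{x'}(\mathcal E)+\bar\delta.\tag{9}$$

For $u=s$, a log of degree at most $D$ survives thinning intact with probability at least $s^D$. Take any sets of logs $(\mathcal E_x)_x$ and a fixed input $x_0$. Then
$$s^DP_x(\mathcal E_x\cap\{\deg\le D\})\le P^s_x(\mathcal E_x)\le e\,P^s_{x_0}(\mathcal E_x)+\bar\delta .$$
Averaging over $x$ gives, for every real $D\ge0$,
$$\mathbb P[\Pi_v\in\mathcal E_{X_v},\ \deg\Pi_v\le D]\le s^{-D}\Big(e\,\sup_\pi\mathbb P[\pi\in\mathcal E_{X_v}]+\bar\delta\Big).\tag{10}$$

*(Item 1)* Let $\ell=\lfloor1/(2\sqrt\eta)\rfloor$, and draw $X_v$ uniformly from $\{0,\dots,\ell-1\}^d/(\ell\sqrt d)$.

A ball of radius $1/\ell$ contains at most $7^d$ grid points. Indeed, in grid units, the unit cubes around these points lie in a ball of radius $\frac32\sqrt d$. Its volume is at most $(\frac32\sqrt{2\pi e})^d\le7^d$.

Let $\mathcal E_x$ be the set of logs whose posterior mean is within $1/\ell$ of $x$. Suppose that $s^{-8m}(e(7/\ell)^d+\bar\delta)\le1/4$. By (7) and (10), the posterior mean then misses $X_v$ by more than $1/\ell$ with probability at least $1/2$, on average over $v$. So (8) gives $\eta\ge1/(2\ell^2)\ge2\eta$, a contradiction.

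Thus $s^{-8m}(e(7/\ell)^d+\bar\delta)>1/4$. Since $\ln(\ell/7)\ge\frac15\ln(1/\eta)$ for $\eta\le\eta_0$, item 1 follows.

*(Item 2)* A vector protocol yields a binary one by restricting the inputs to 0 and a unit vector. So let the $X_v$ be uniform bits. The expected posterior variance of $X_v$ is
$$\sum_\pi\frac{P_0(\pi)P_1(\pi)}{2(P_0(\pi)+P_1(\pi))}\ge\frac14\sum_\pi\min\{P_0(\pi),P_1(\pi)\}.\tag{11}$$

Put $\Delta=P_0-P_1$ and $\zeta=4(\varepsilon+\bar\delta)$. By (9), $\|P_0^u-P_1^u\|_1\le\zeta$ for all $u\le s$. We may assume $\zeta<1$, since otherwise the claim is trivial.

Fix $j\ge0$. Let $\psi=\operatorname{sign}\Delta$ on logs of degree $j$, and let $\psi=0$ elsewhere. Write $\pi|_{\mathcal S}$ for the part of $\pi$ exchanged with $\mathcal S$ or the server. Define the polynomial
$$F_j(w)=\sum_{\pi:\,\deg\pi\ge j}\Delta(\pi)\,w^{\deg\pi-j}\sum_{\mathcal S}\psi(\pi|_{\mathcal S}),$$
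where $\mathcal S$ ranges over the $j$-subsets of the contacts of $v$ in $\pi$. It has three properties.

- $F_j(0)=\sum_{\deg\pi=j}|\Delta(\pi)|$.
- The number $u^jF_j(1-u)$ is the difference between the means of $\psi$ under $P_0^u$ and $P_1^u$. So $|F_j|\le\zeta(2/s)^j$ on the segment $I=[1-s,1-s/2]$.
- Since $\binom nj r^{n-j}(1-r)^j\le1$ for $r\in[0,1]$, we have $|F_j|\le2(4/s)^j$ on the complex disk $|w|\le1-s/4$.

By the two-constants theorem [30], a holomorphic function bounded by 1 on this disk and by $\zeta$ on $I$ is bounded by $\zeta^\omega$ at 0. Here $\omega>0$ is the harmonic measure of $I$, seen from 0 in the disk with $I$ removed. It depends only on $s$. Applying this to $(s/4)^jF_j/2$ and summing over $j$ gives
$$\sum_{\deg\pi\le8m}|\Delta(\pi)|\le4(4/s)^{8m}\zeta^\omega .$$

Now use $\min\{P_0,P_1\}=\frac12(P_0+P_1)-\frac12|\Delta|$ together with (7), (8) and (11):
$$\eta\ge\tfrac14\big(\tfrac34-2(4/s)^{8m}\zeta^\omega\big).$$
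Hence $(4/s)^{8m}\ge\zeta^{-\omega}/4$, which proves item 2.

*(Item 3)* Restrict the inputs and project the output to $\min\{d,\lfloor\ln(1/\bar\delta)\rfloor\}$ coordinates. If this number is below 1, the claim is trivial. We may thus assume $1\le d\le\ln(1/\bar\delta)\le N$. We may also assume $1+\eta\le N/24$, since otherwise $d/(1+\eta)=O(1)$.

Draw $\theta$ uniformly from $[-1,1]^d$. Given $\theta$, draw independent vectors $\xi_v\in\{\pm1\}^d$ with independent coordinates and mean $\theta$. Set
$$X_v=\xi_v/\sqrt d,\qquad f=\sqrt d\,\hat S,\qquad M_v=\mathbb E[\xi_v-\theta\mid\Pi,\theta].$$
The accuracy guarantee gives
$$V:=\mathbb E\|f-N\theta\|^2\le2dN(1+\eta)\le dN^2/12.$$

Differentiating the likelihood shows that
$$\mathbb E_\theta\Big[f_j\sum_v(\xi_{vj}-\theta_j)\Big]=(1-\theta_j^2)\,\frac{\partial}{\partial\theta_j}\mathbb E_\theta f_j .$$
Integrate by parts and sum over $j$. Since $\mathbb E\|\theta\|^2=d/3$,
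$$\Gamma:=\mathbb E\Big\langle f,\sum_v(\xi_v-\theta)\Big\rangle=2\,\mathbb E\langle\theta,f\rangle\ge\frac{2Nd}3-2\sqrt{\frac{dV}3}\ge\frac{Nd}3 .$$

We also have $\Gamma=\mathbb E\langle f-N\theta,\sum_vM_v\rangle$. Given $\theta$, each $M_v$ is the final value of a martingale that starts at 0 and moves only in the turns of $v$. The $M_v$ are therefore orthogonal. By Cauchy–Schwarz,
$$\sum_v\mathbb E\|M_v\|^2\ge\frac{\Gamma^2}V\ge\frac{Nd}{18(1+\eta)}.\tag{12}$$

For an upper bound, fix $\theta$, so that $M_v$ is a function of $\Pi_v$. Let $Y=\langle M_v/\|M_v\|,\ \xi_v-\theta\rangle$, with $Y=0$ if $M_v=0$. Then $\|M_v\|=\mathbb E[Y\mid\Pi]$, so $\mathbb E\|M_v\|^2\le\mathbb E\max\{Y,0\}^2$. Also $Y^2\le4d$.

By Hoeffding's inequality, the projection of $\xi_v-\theta$ on a fixed unit vector exceeds $\sqrt t$ with probability at most $e^{-t/2}$. Applying (10) with $D=t/(4\ln(1/s))$ yields
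$$\mathbb P[Y>\sqrt t]\le\mathbb P[4\ln(1/s)\deg\Pi_v>t]+e^{1-t/4}+\bar\delta e^{t/4}.$$
Integrate over $t\in[0,4d]$ and use $\bar\delta e^d\le1$:
$$\mathbb E\|M_v\|^2\le4\ln(1/s)\,\mathbb E\deg\Pi_v+15 .$$
Average over $\theta$ and $v$. With (7) and (12), this gives
$$8m\ln(1/s)+15\ge\frac d{18(1+\eta)},$$
which proves item 3.

*(Item 4)* Use uniform bits again. When traffic is visible, the coalition knows whether it contains all contacts of $v$. For a set $\mathcal E$ of logs of degree $j$, apply privacy to the event that it does and that $\Pi_v\in\mathcal E$. Averaging over $C$ with $u=s$ gives
$$s^jP_x(\mathcal E)\le e\,s^jP_{x'}(\mathcal E)+\bar\delta .$$
Apply this to the logs with $P_0>P_1$ and, with the inputs exchanged, to the remaining logs. Summing over $j\le8m$,
$$\mathbb P[\deg\Pi_v\le8m]\le\sum_{\deg\pi\le8m}\max\{P_0,P_1\}(\pi)\le e\sum_\pi\min\{P_0,P_1\}(\pi)+4\bar\delta s^{-8m}.$$
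By (7), (8) and (11), $\eta\ge\frac1{4e}\big(\frac34-4\bar\delta s^{-8m}\big)$. So $s^{-8m}\ge1/(8\bar\delta)$, which proves item 4. ∎

### D. Proof of Theorem 3

*(Correctness and load)* The last opening equals $\hat F$ evaluated on the records, uniform coins and uniform $\rho$. It therefore decodes to a sample of $\mathcal A(z)$. There are three openings, so the load is at most $pN+O(1)$.

*(Privacy guarantee)* Fix $C$, its core $H$, a user $v\notin C$ and the other records. Call the users outside $H$ *outsiders*. They include $C$, and since $h>1/2$ there are at most $\tau$ of them. By Lemma 2, it suffices to simulate the masks the coalition sees, the outsiders' shares, their coins after the first step, and the opened values.

Consider a multiplication. Condition on the whole earlier state and on the outsiders' new coins. The values $f(\beta_j)$ at the outsiders are uniform and independent, because $f$ contains the random polynomial of a user in $H$. The same holds for $g$, independently. The values opened for $j\in H$ are masked by fresh keys.

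Thus all $2N$ opened values are uniform and independent of the conditioning. They can be sampled with no input, and the outsiders' new shares can be computed from them. Parallel multiplications use independent coins, so the same holds for a whole layer.

The last opened value is determined before any multiplication, so it is independent of these earlier openings. Given the outsiders' initial shares, the coins of $\mathcal A$ and the string $\rho$ are uniform, because $H$ is nonempty. The last opening can therefore be sampled from $\mathcal A(z)$.

Among the masks and the outsiders' initial shares, only one item depends on $z_v$. This is the share that $v$ keeps of its own record, in the case $v\notin H$. Up to masks that we can sample, it equals $z_v\oplus R$, where $R$ is the XOR of the masks that $v$ sends into $H$. The view is thus a post-processing of the independent pair $(\mathcal A(z),\ z_v\oplus R)$.

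The group of $v$ misses $H$ with probability $q_0=(1-p)^{|H|}\le e^{-\lambda}$. In that case $R=0$, and otherwise $R$ is uniform. We now choose $\lambda$.

1. For $\lambda=b+\ln(2/\varepsilon')$, the likelihood ratios of $z_v\oplus R$ are at most $1+2^bq_0/(1-q_0)\le1+\varepsilon'$.
2. For $\lambda=\ln(2/\delta')$, its laws under any two records are within total variation distance $\delta'$, even if $\mathcal G_v$ is revealed.
3. For $\lambda=N$, we have $p=1$, and $R$ is uniform.

Basic composition gives the three claims. Visible traffic reveals only the groups, which does not affect the last two. ∎

### E. Proof of Corollary 1

*(Upper bounds)* Item 1 follows from Theorem 1. For items 2 and 3, quantize as in Section IV-B. The sets $J_i$ do not depend on the data, and we publish them through the server with $2N$ messages.

Let $\mathcal A_0$ add noise to $\sum_iz_i$ and return the nearest point of $\{0,\dots,NL\}^{2d}$. This rounding at most doubles the distance to the true sum. We use one of two kinds of noise.

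- Laplace noise gives $(\varepsilon/3,0)$-privacy with mean squared error $O(dk^2L^2/\varepsilon^2)$.
- If $\delta>0$ and $\eta\le\eta_0$, then $k=2d$. Gaussian noise gives $(\varepsilon/3,\delta/2)$-privacy with mean squared error $O(d^2L^2\log(2/\delta)/\varepsilon^2)$.

By (6), the better choice has total error $\eta N/2+O(E_{\rm cur})$. This is at most $3\eta N/4$ for large $C_0$.

To use finitely many coins, mix $\mathcal A_0$ with a uniform output, giving the latter a small weight $\sigma\le\varepsilon/6$. All output probabilities are now positive. For each input, replace them by a dyadic probability vector that is entrywise within a factor $e^{\pm\sigma}$. Since $e^\sigma(1-\sigma)\le1$, the resulting algorithm is $(2\varepsilon/3,\delta/2)$-private. Its domain and range are finite, so for small $\sigma$ the error stays below $\eta N$.

Apply Theorem 3 with $\varepsilon'=\varepsilon/3$, with $b$ given by (1), and with $\delta'=\delta/2$ if $\delta>0$. The cheapest available option gives the stated bounds.

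*(Lower bounds)* In item 1, the hypotheses force $\log(2/\varepsilon)=O(\log N)$, so Theorem 2(2) gives the claim.

Item 2 follows by adding the bounds of Theorem 2(1) and 2(2). For visible traffic, use Theorem 2(4).

In item 3, taking $C_0\ge1$ gives $\eta\ge d^2/N$, and hence $d\log(1+1/\eta)=O(\sqrt N)$. The cap $\Lambda=N$ therefore has no effect. Use Theorem 2(1) when $\eta\le\eta_0$ and Theorem 2(3) when $\eta>\eta_0$. ∎
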